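# A GAUSSIAN UPPER BOUND THEOREM AND HIGHER-ORDER ANTICONCENTRATION WITH JACOBIAN WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Differentiate a nonsingular $d$-variate Gaussian distribution function in $m$ distinct variables, multiply by the square root of the determinant of their covariance matrix, and sum over the choices of variables. For $m=1$, Nazarov's inequality bounds the result by $\sqrt{2\log d}$ whatever the correlations. We find the largest possible growth in $d$ for every fixed $m\ge2$. For $m=2k$ the supremum is asymptotic to $d^k/\{(2\pi)^kk!\}$, and for $m=2k+1$ it has exact order $d^k\sqrt{\log d}$. This is a version of McMullen's upper bound theorem for the Gaussian measure of the faces of a polyhedron, free of the ambient dimension. If the pairwise correlations are bounded away from one, the sum is $O((\log d)^{m/2})$, with no condition on partial correlations. Under that gap we also bound the $\ell_1$-norm of the full derivative array of any order in terms of sparse eigenvalues. For Gaussian vectors with equal means and equal positive variances, we bound the error in Slepian's inequality by the weight of a maximum spanning tree.

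**MATHEMATICS SUBJECT CLASSIFICATION 2020**

Primary 60E15; Secondary 52B05, 52A22, 60G15

**KEYWORDS**

Anticoncentration, upper bound theorem, Gaussian measure of faces, comparison of distributions

## 1. INTRODUCTION

Consider a Gaussian vector $X=(X_1,\dots,X_d)^\top$, $d\ge2$, with mean $\mu$, nonsingular covariance matrix $\Sigma$, standard deviations $\sigma_i$, correlations $\rho_{i,j}$, and distribution function $G$. For $I\subseteq\{1,\dots,d\}$, let $\Sigma^I$ be the covariance matrix of $(X_i)_{i\in I}$, and let $G_I\ge0$ be the result of differentiating $G$ once in each $x_i$, $i\in I$. Nazarov's inequality [8, 14], in the form given in [18, Theorem 2], reads

$$\sum_{i=1}^d\sigma_iG_i(x)\le\sqrt{2\log d}.\tag{1.1}$$

The weight $\sigma_i$ cancels the Jacobian in the density of $X_i$. The same cancellation at order $m$ leads to

$$S_m=\sum_{|I|=m}w_I,\qquad w_I=\det(\Sigma^I)^{1/2}G_I(x).\tag{1.2}$$

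Zhang [18] gave bounds of order $(\log d)^{m/2}$ for sums of this type. In his sums, however, each $w_I$ is further multiplied by threshold levels, which tend to zero as a correlation or a partial correlation tends to one. We ask what happens when these extra factors are dropped. How large can $S_m$ be, and which kinds of degeneracy make it large?

Write $\Gamma_m(d)$ for the supremum of $S_m$ over all $x$, $\mu$, and nonsingular $\Sigma$. Conditioning on $m-1$ variables and using (1.1) gives $\Gamma_m(d)=O(d^{m-1}\sqrt{\log d})$. The true exponent is about half of this, and the logarithm is present only at odd orders.

**Theorem 1.** *For all integers $k\ge1$ and $d>2k$,*

$$\binom{d-k}{k}\le(2\pi)^k\,\Gamma_{2k}(d)\le(2k+1)\binom{d-k}{k}.\tag{1.3}$$

*For fixed $k\ge1$ and $d\to\infty$,*

$$\Gamma_{2k}(d)=(1+o(1))\frac{d^k}{(2\pi)^k\,k!}\tag{1.4}$$

*and*

$$e^{-1}+o(1)\le\frac{\Gamma_{2k+1}(d)}{\Gamma_{2k}(d)\sqrt{2\log d}}\le4k+6+o(1).\tag{1.5}$$

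As shown in Section 2, $\Gamma_m(d)$ is also the supremum of the total Gaussian measure of the faces of codimension $m$, over convex polyhedra with at most $d$ facets in spaces of all dimensions. In $\mathbb R^m$ these faces are vertices, and McMullen's upper bound theorem [12] says that their number is maximized by the dual of a cyclic polytope. By (1.4), extra dimensions give no asymptotic gain over that polytope when $m$ is even. By (1.5), they give a gain of order $\sqrt{\log d}$ when $m$ is odd. We do not determine the limiting constant in (1.5).

Our second main result is that the polynomial growth requires nearly coincident pairs of variables. If $\rho_{i,j}\le1-c$ for all $i\ne j$ and some $c\in(0,1]$, then Theorem 4 gives

$$S_m\le C_m\,c^{-m^3}(\log d)^{m/2},\tag{1.6}$$

however close to singular the blocks of three or more variables may be.

Apart from [18], the closest earlier work comes from the high-dimensional central limit theorem. Fang, Koike, Liu, and Zhao [5] bounded derivatives of order up to three when all triples are nondegenerate. Chernozhukov, Chetverikov, Kato, and Koike [2] estimated Gaussian integrals over faces of codimension up to three under a two-sided pairwise gap. The replacement of a condition on triples by one on pairs is thus already present in [2], while (1.6) covers every order under a one-sided gap. The central limit theorems for unrestricted covariance [3, 6, 10] control particular combinations of derivatives by powers of $\log d$. Theorem 1 shows that no such control is possible for the positive sums (1.2) once $m\ge2$. We know of no earlier study of $\Gamma_m(d)$ for $m\ge2$.

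Several of our tools are borrowed. Disjointness of normal cones is Nazarov's idea, used in higher codimension in [5, 18]. We also use Seidel's charging argument [16], random sampling in the manner of Clarkson and Shor [4], and random Gaussian spheres as in Kane [7] and the Gaussian kinematic formula [1]. The main new step is Lemma 5. It shows that nearly all faces of codimension $k$ either contribute negligibly or are very thin in $k$ further directions.

Section 2 proves Theorem 1, Section 3 applies the second-order case to Slepian's inequality, and Section 4 treats the pairwise gap.

Throughout, $[d]=\{1,\dots,d\}$ and $1\le m\le d$. We write $a\lesssim b$ for $a\le C_mb$, where $C_m$ depends on $m$ alone. The symbols $O$ and $o$ are uniform in $x,\mu,\Sigma$. We use $\varphi,\Phi$ for the standard normal density and distribution function, $\varphi_n$ for the standard normal density in $\mathbb R^n$, $\|\cdot\|$ for the Euclidean norm, and $\kappa_j$ for the volume of the unit ball of $\mathbb R^j$. For a subspace $W$, $\Pi_W$ is the orthogonal projection onto $W$ and $B_W$ is the closed unit ball of $W$. Integrals over an affine subspace refer to its own Lebesgue measure.

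## 2. ANTICONCENTRATION FOR UNRESTRICTED CORRELATIONS

Write $X_i=\mu_i+\sigma_i\langle u_i,Z\rangle$, where $Z\sim N(0,I_d)$ and $u_1,\dots,u_d$ are linearly independent unit vectors. With $\nu_i=(x_i-\mu_i)/\sigma_i$, define

$$K=\{z:\langle u_i,z\rangle\le\nu_i\ \forall i\in[d]\},\quad H_I=\{z:\langle u_i,z\rangle=\nu_i\ \forall i\in I\},\quad F_I=K\cap H_I.$$

Let $U_I=\operatorname{span}\{u_i:i\in I\}$, let $p_I$ be the unique point of $H_I\cap U_I$, and put $\gamma_I(A)=\int_A\varphi_d$ for $A\subseteq H_I$. Since $G_I(x)$ is the density of $X_I$ at $x_I$ times the conditional probability of the remaining inequalities,

$$w_I=(2\pi)^{-|I|/2}e^{-\|p_I\|^2/2}\,\mathbb P\{p_I+\Pi_{U_I^\perp}Z\in K\}=\gamma_I(F_I).\tag{2.1}$$

Thus $S_m$ is the Gaussian measure of the faces of $K$ of codimension $m$. We set $S_0=w_\emptyset=G(x)$. Other polyhedra arise as limits.

**Lemma 1.** *Let $Q\subseteq\mathbb R^n$ be a full-dimensional convex polyhedron with at most $d$ facets. Then $\sum_F\int_F\varphi_n\le\Gamma_m(d)$, where $F$ runs over the faces of codimension $m$.*

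*Proof.* Write $Q=\{y:\langle a_i,y\rangle\le x_i,\ i\in[d]\}$, repeating inequalities if necessary. Suppose first that the active normals at each point of $Q$ are linearly independent. Take $X_i=\langle a_i,Y\rangle+\varepsilon Z_i$, with $Y\sim N(0,I_n)$ independent of $Z$. If $I$ indexes a face $F$, then $\Sigma^I$ has an invertible limit as $\varepsilon\to0$, so the conditional law of $X$ given $X_I=x_I$ converges weakly. The portmanteau theorem, applied to the remaining strict inequalities, gives $\liminf w_I\ge\int_F\varphi_n$.

In general, increase the $x_i$ by small generic amounts $\varepsilon_i>0$. This produces a polyhedron of the first kind. Let $F$ be a face of $Q$ of codimension $m$, with active set $A$. The polyhedron
$$\{v\in\operatorname{span}(a_i)_{i\in A}:\langle a_i,v\rangle\le\varepsilon_i,\ i\in A\}$$
is nonempty and contains no line, so it has a vertex, which tends to zero with the $\varepsilon_i$. Any compact subset of the relative interior of $F$, translated by this vertex, eventually lies in a face of codimension $m$ of the perturbed polyhedron. Distinct $F$ give distinct faces, and the claim follows in the limit. ■

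The upper bound in (1.3) comes from an exact representation of $w_I$ by a random polyhedron of dimension $m+1$.

**Theorem 2.** *Let $m<d$ and $\nu_i\ne0$ for all $i$. Let $\mathbf Z$ be a $d\times(m+1)$ matrix of independent $N(0,1)$ variables, and put*
$$P=\{a\in\mathbb R^{m+1}:\mathbf Za\in K\},\qquad P_I=\{a\in\mathbb R^{m+1}:\mathbf Za\in F_I\}.$$
*Almost surely, $P$ is either empty or a simple polyhedron containing no line, whose edges are the nonempty $P_I$ with $|I|=m$. For every $I$ of size $m$,*

$$(2\pi)^{m/2}w_I=\tfrac12\,\mathbb E\,\#\{a\in P_I:\|a\|=1\}\le\mathbb P\{P_I\text{ is an edge of }P\}.\tag{2.2}$$

*Proof.* The normals $\mathbf Z^\top u_i$ have a joint density and the offsets are nonzero. Almost surely, therefore, any $m+1$ normals are independent and no $m+2$ of the bounding hyperplanes meet. This gives the first assertion.

The condition $\mathbf Za\in H_I$ defines the line $\{a:Ma=p_I\}$, where $M=\Pi_{U_I}\mathbf Z$ is viewed as a standard Gaussian $m\times(m+1)$ matrix. The squared distance of this line from the origin is $p_I^\top(MM^\top)^{-1}p_I$. Choose the first basis vector of $U_I$ along $p_I$. The squared distance from the first row of $M$ to the span of the others is $\chi^2_2$, so $p_I^\top(MM^\top)^{-1}p_I$ has the law of $\|p_I\|^2/\chi_2^2$. Hence the line meets the unit sphere in two points with probability $e^{-\|p_I\|^2/2}$, and almost surely misses it otherwise.

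Given $M$, for either point $a$ the vector $\mathbf Za$ has the law of $p_I+\Pi_{U_I^\perp}Z$. The equality in (2.2) now follows from (2.1). The inequality holds because an edge meets the sphere at most twice. ■

Counting edges loses a constant factor at even orders and almost a factor $d$ at odd orders. For (1.4) and (1.5) we work inside the faces of $K$. Put

$$R=\sqrt{2(m+1)\log d}.$$

Then $R^2>m$, and (2.1) gives $w_I\le d^{-m-1}$ whenever $\|p_I\|>R$. For the other faces we use

$$\varphi_d(z+y)=\varphi_d(z)\,e^{-\langle p_I,y\rangle-\|y\|^2/2},\qquad z\in H_I,\ y\in U_I.\tag{2.3}$$

For $J\subsetneq I$, let $\mathcal N_{I|J}$ be the cone generated by $\Pi_{U_J^\perp}u_i$, $i\in I\setminus J$. It is the normal cone of $F_J$, within $H_J$, along the relative interior of $F_I$. Let $\omega_{I|J}$ be its standard Gaussian measure in its span $U_I\cap U_J^\perp$. Abbreviate $B_{U_J^\perp}$ to $B_J$, and for open or closed $A\subseteq H_J$ define

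$$V_j(J,A)=\sum_{I\supset J,\ |I|=|J|+j}\omega_{I|J}\,\gamma_I(F_I\cap A),\qquad V_j(J)=V_j(J,H_J).$$

**Lemma 2.** *If $j\ge1$, $|J|+j\le m$, and $s>0$, then*

$$V_j(J,A)\le\frac{e^{sR+s^2/2}}{\kappa_js^j}\,\gamma_J\big((F_J\cap A)+sB_J\big)+\frac1d.\tag{2.4}$$

*In particular, $V_j(J)\lesssim R^j$.*

*Proof.* The terms with $\|p_I\|>R$ total at most $1/d$. The sets $(A\cap\operatorname{relint}F_I)+(\mathcal N_{I|J}\cap sB_J)$ lie in $(F_J\cap A)+sB_J$. They are disjoint because each point of $H_J$ has a unique nearest point in $F_J$. If $\|p_I\|\le R$, then by (2.3) the set indexed by $I$ has measure at least
$$\kappa_js^j\omega_{I|J}\,e^{-sR-s^2/2}\,\gamma_I(F_I\cap A).$$
This proves (2.4). For the last claim take $s=1/R$. ■

**Lemma 3.** *For $1\le l\le m$,*

$$S_l\le2\sum_{|J|<l/2}V_{l-|J|}(J)+\sum_{|J|=l/2}V_{l/2}(J),\tag{2.5}$$

*the second sum being empty for odd $l$. In particular, $S_l\lesssim d^{\lfloor l/2\rfloor}R^l$.*

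*Proof.* Fix $I$ of size $l$. Expand a standard Gaussian vector of $U_I$ as $\sum_{i\in I}t_iu_i$, and let $I_-=\{i:t_i<0\}$. Its projection on $U_J^\perp$ belongs to $\mathcal N_{I|J}$ exactly when $I_-\subseteq J$. Hence $\mathbb P\{I_-=J\}\le\omega_{I|J}$. By symmetry,
$$1=2\,\mathbb P\{|I_-|<l/2\}+\mathbb P\{|I_-|=l/2\}.$$
Multiply by $w_I$ and sum over $I$ to get (2.5). The last claim follows from Lemma 2. ■

Lemma 3 has the correct power of $d$ but too many logarithms. To remove them, we first show that thickening a face in $j$ directions involves only its subfaces of relative codimension at most $j$.

**Lemma 4.** *Let $W\subseteq U_J^\perp$ be a subspace of dimension $j$, with $|J|+j\le m$, and let $0<s\le1/R$. Then*

$$\gamma_J(F_J+sB_W)\lesssim\sum_{I\supseteq J,\ |I|\le|J|+j}s^{|I|-|J|}\,w_I+d^{-2m-2}.\tag{2.6}$$

*Proof.* The case $j=0$ is trivial. Write the points of $H_J$ as $y+v$, with $y\in E=H_J\cap W^\perp$ and $v\in W$, and put $F_I^y=\{v\in W:y+v\in F_I\}$. Call $I\supseteq J$ transversal if the vectors $\Pi_Wu_i$, $i\in I\setminus J$, are linearly independent. This forces $|I\setminus J|\le j$.

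If $I$ is not transversal, some nontrivial combination of the $u_i$, $i\in I\setminus J$, is orthogonal to $W$. This combination is not in $U_J$, so it defines a linear form that is constant on $H_I$ but not on $E$. Thus $F_I^y$ is empty for almost every $y$. Fix $y$ outside these null sets.

Each point of $F_J^y+sB_W$ is $v+v'$, where $v$ is its nearest point in $F_J^y$ and $\|v'\|\le s$. The set $I$ of constraints active at $y+v$ is transversal. The vector $v'$ lies in the span of the $\Pi_Wu_i$, $i\in I\setminus J$, which has dimension $|I|-|J|$ and is orthogonal to the directions of $F_I^y$. If $\|v+v'\|\le2R$, then $\|v\|^2\le\|v+v'\|^2+5$. Consequently,

$$\int_{F_J^y+sB_W}e^{-\|v\|^2/2}\lesssim\sum_{I\text{ transversal}}s^{|I|-|J|}\int_{F_I^y}e^{-\|v\|^2/2}+\int_{W\setminus2RB_W}e^{-\|v\|^2/2},$$

where the integral over $F_I^y$ has dimension $j-|I\setminus J|$. The last term is $O(e^{-R^2})=O(d^{-2m-2})$.

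Multiply by $\varphi_d(y)$ and integrate over $E$. The orthogonal projection of $H_I$ onto $E$ has Jacobian at most one, so the coarea formula gives $\int_E\int_{F_I^y}\varphi_d(y+v)\le w_I$. ■

**Lemma 5.** *Let $k\ge1$, $m\in\{2k,2k+1\}$, $j=m-k$, and $\delta=d^{-1/(k+3)}$. If $d$ is sufficiently large in terms of $m$, then all but $O(d^k\delta R^m)$ sets $J$ of size $k$ satisfy*

$$V_j(J)\le\frac{e^{sR+s^2/2}}{(2\pi)^k}\cdot\frac{\kappa_k(s+\delta^{1/3})^k}{\kappa_js^j}+C_m\delta\qquad\text{for all }s>0.\tag{2.7}$$

*Proof.* We use the following facts from [11, Section 5]. A real log-concave variable $\zeta$ with mean zero and variance one has density at most one, and satisfies $\mathbb P\{\zeta\ge0\}\ge1/e$ and $\mathbb P\{|\zeta|>t\}\le e^{1-t}$. The first two facts imply $\operatorname{ess\,sup}\zeta\ge1/3$.

Fix $J$ of size $k$ and put $D=F_J+\delta B_J$. If $\gamma_J(D)\le\delta^{k+2}$, then (2.4) with radius $\delta$ gives $V_j(J)\lesssim\delta$, and (2.7) holds.

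Assume from now on that $\gamma_J(D)>\delta^{k+2}$. Let $\xi$ have the law $\gamma_J$ conditioned on $D$, and let $b=\mathbb E\xi$. This law is log-concave, as are its marginals. Call $J$ *thin* if the covariance operator of $\xi$ on $U_J^\perp$ has at least $k$ eigenvalues not exceeding $\delta$, and *thick* otherwise.

*Thin sets satisfy* (2.7). Let $W$ be spanned by $k$ orthonormal eigenvectors with eigenvalues at most $\delta$, and let
$$A=\{z\in H_J:\|\Pi_W(z-b)\|\le\delta^{1/3}\}.$$
For large $d$,

$$\gamma_J\big((F_J\setminus A)+\delta B_J\big)\le\mathbb P\big\{\|\Pi_W(\xi-b)\|>\delta^{1/3}-\delta\big\}\le k\exp\Big(1-\frac{\delta^{1/3}-\delta}{\sqrt{k\delta}}\Big)\le\delta^{k+2}.$$

Thus $V_j(J,H_J\setminus A)\lesssim\delta$ by (2.4) with radius $\delta$. The total mass of $\gamma_J$ and the standard Gaussian density on $W$ are both at most $(2\pi)^{-k/2}$, so
$$\gamma_J(A+sB_J)\le(2\pi)^{-k}\kappa_k(s+\delta^{1/3})^k.$$
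Applying (2.4) to $A$ with radius $s$ gives (2.7).

*Thick sets are few.* Let $J$ be thick. Let $W$ be spanned by orthonormal eigenvectors for the $k-1$ smallest eigenvalues, and let $W'$ be its orthogonal complement in $U_J^\perp$. Put

$$r=\sqrt\delta/3,\qquad\eta=\delta/(r-\delta).$$

Neither number depends on $J$, and for large $d$ we have $\eta\lesssim\sqrt\delta$ and $\eta r\le2\delta$. For $v\in U_J^\perp$,
$$\sup_{z\in D}\langle v,z-b\rangle\ge\tfrac13\operatorname{Var}^{1/2}\langle v,\xi\rangle\ge r\|\Pi_{W'}v\|.$$
Hence $D\supseteq b+rB_{W'}$. By convexity of $F_J$ and the identity $\eta r=\delta+\eta\delta$,

$$\begin{aligned}(1+\eta)F_J+\eta rB_W+\eta\delta B_J&=F_J+\eta D+\eta rB_W\\&\supseteq F_J+\eta b+\eta rB_J=D+\eta b+\eta\delta B_J.\end{aligned}$$

Comparing support functions, we may cancel the compact summand $\eta\delta B_J$ and obtain

$$D+\eta b\subseteq(1+\eta)F_J+2\delta B_W.\tag{2.8}$$

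The translation by $\eta b$ costs little. Indeed, Jensen's inequality gives
$$\int_D\varphi_d(z+tb)\,dz\ge\gamma_J(D)\exp\{-(t+t^2/2)\|b\|^2\},\qquad t\in\mathbb R.$$
The left-hand side is at most one, so $t=-1$ yields $\|b\|^2\le2(k+2)\log(1/\delta)$. Taking $t=\eta$, we see that $D+\eta b$ has Gaussian measure at least $\delta^{k+2}/2$ in $(1+\eta)H_J$ when $d$ is large.

Let primes refer to the polyhedron $K'=(1+\eta)K$, whose faces are the sets $(1+\eta)F_I$. Apply Lemma 4 for $K'$ to the right-hand side of (2.8). Since $d^{-2m-2}=o(\delta^{k+2})$, we get
$$\delta^{k+2}\lesssim\sum_{I\supseteq J,\ |I|\le2k-1}w_I'.$$
Summing over thick $J$ and applying Lemma 3 to $K'$ gives

$$\#\{J\text{ thick}\}\lesssim\delta^{-k-2}\sum_{l=k}^{2k-1}S_l'\lesssim\delta^{-k-2}d^{k-1}R^m=d^k\delta R^m.\qquad■$$

*Proof of Theorem 1.* McMullen's theorem [12] gives the maximal number of vertices of a polytope with $n$ facets, when $n$ exceeds the dimension. It is $\frac n{n-k}\binom{n-k}k$ in dimension $2k$ and $2\binom{n-k-1}k$ in dimension $2k+1$.

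Shrink an extremal $2k$-dimensional polytope with $d$ facets to the origin. The density $\varphi_{2k}$ at each vertex tends to $(2\pi)^{-k}$, so Lemma 1 gives the lower bounds in (1.3) and (1.4).

For the upper bound in (1.3), assume by continuity that all $\nu_i\ne0$, and use Theorem 2 with $m=2k$. If $P$ is unbounded, one further half-space, containing all vertices in its interior, cuts it down to a simple polytope and retains part of every edge. Each vertex of this polytope lies on $2k+1$ edges, and there are at most $d+1$ facets. In all cases, then, $P$ has at most $(2k+1)\binom{d-k}k$ edges. Sum (2.2) over $I$.

We turn to the asymptotic upper bounds. In (2.5) with $l=m$, the sets with $|J|<k$ contribute $O(d^{k-1}R^m)$ by Lemma 2. The exceptional sets of Lemma 5 contribute $O(d^k\delta R^{2m})$. Both contributions are $o(d^k)$.

If $m=2k$, take $s=\delta^{1/6}$ in (2.7). Each remaining $J$ has $V_k(J)\le(2\pi)^{-k}+o(1)$, which proves (1.4). If $m=2k+1$, take $s=1/R$ to obtain

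$$S_{2k+1}\le(1+o(1))\binom dk\frac{2e\,\kappa_k}{(2\pi)^k\kappa_{k+1}}R.$$

Here $R=\sqrt{2k+2}\sqrt{2\log d}$, and log-convexity of the gamma function gives $\kappa_k/\kappa_{k+1}\le\sqrt{(k+2)/(2\pi)}$. Since $2e\sqrt{(k+1)(k+2)/\pi}\le4k+6$, the upper bound in (1.5) follows.

Finally, let $n=\lfloor d/\log d\rfloor$ and $\Phi(-t)=1/n$. To a Gaussian vector of dimension $d-n$, append $n$ independent standard normal variables with threshold $t$. The weights $w_I$ multiply over independent blocks, so
$$\Gamma_{2k+1}(d)\ge\Gamma_{2k}(d-n)\,n\varphi(t)\Phi(t)^{n-1}.$$
As $n\varphi(t)\Phi(t)^{n-1}\sim e^{-1}\sqrt{2\log d}$, the lower bound in (1.5) follows from (1.4). ■

## 3. A SPANNING-TREE ERROR BOUND IN SLEPIAN'S INEQUALITY

At order two, Theorem 2 says more than a bound on $S_2$. The pairs of facets that share an edge of a three-dimensional polyhedron form a planar graph. Hence, for all nonnegative numbers $\psi_{i,j}$,

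$$\sum_{i<j}\psi_{i,j}\,w_{\{i,j\}}\le\frac1{2\pi}\max_{\mathcal P}\sum_{\{i,j\}\in\mathcal P}\psi_{i,j},\tag{3.1}$$

where $\mathcal P$ ranges over the edge sets of planar graphs on $[d]$. The restriction $\nu_i\ne0$ is removed by continuity, and the case $d=2$ follows directly from (2.1). This leads to a quantitative form of Slepian's inequality [17].

**Theorem 3.** *Let $X$ and $Y$ be Gaussian vectors in $\mathbb R^d$, possibly singular, such that $X_i$ and $Y_i$ have the same mean and the same positive variance for each $i$. Let $G^X,G^Y$ be their distribution functions, and put $\psi_{i,j}=(\arcsin\rho^Y_{i,j}-\arcsin\rho^X_{i,j})_+$. Then, for every $x$,*

$$G^Y(x)-G^X(x)\le\frac{4+\pi}{8\pi}\max_{\mathcal P}\sum_{\{i,j\}\in\mathcal P}\psi_{i,j}\le\max_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}\psi_{i,j},\tag{3.2}$$

*where $\mathcal T$ ranges over the spanning trees on $[d]$.*

The inequality of Li and Shao [9] sums $\psi_{i,j}/(2\pi)$ over all $\binom d2$ pairs, with factors that decay at high thresholds. Those factors are not retained in (3.2), but only $d-1$ pairs are counted.

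The tree bound is sharp within a factor $2\pi$ for every $d\ge3$. To see this, approximate a small $d$-gon as in Lemma 1 to get a nonsingular $X$ with $S_2$ at least nearly $d/(2\pi)$. Increasing every $\arcsin\rho_{i,j}$ by $\varepsilon$ changes $G$ by $\varepsilon S_2+o(\varepsilon)$ as $\varepsilon\to0$, by (3.3) below. Every spanning tree then has weight $(d-1)\varepsilon$.

*Proof of Theorem 3.* By standardization and continuity, we may assume unit variances and nonsingular covariance matrices. Let $G(x;s)$ and $w_I(s)$ correspond to $\rho(s)=(1-s)\rho^X+s\rho^Y$, and put $q_{i,j}(s)=1-\rho_{i,j}(s)^2$. Plackett's identity $\partial G/\partial\rho_{i,j}=G_{\{i,j\}}$ [15] gives

$$\frac{\partial}{\partial s}G(x;s)=\sum_{i<j}\frac{\rho^Y_{i,j}-\rho^X_{i,j}}{\sqrt{q_{i,j}(s)}}\,w_{\{i,j\}}(s).\tag{3.3}$$

Each $q=q_{i,j}$ is positive and concave on $[0,1]$. For $0<s<1$, therefore, $q(t)\le q(s)t/s$ when $t\ge s$, and $q(t)\le q(s)(1-t)/(1-s)$ when $t\le s$. Integration yields

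$$\int_0^1\frac{dt}{\sqrt{q(t)}}\ge\frac{2(\sqrt s+\sqrt{1-s}-1)}{\sqrt{q(s)}}=\frac1{h(s)\sqrt{q(s)}},\qquad h(s)=\frac{1+\sqrt s+\sqrt{1-s}}{4\sqrt{s(1-s)}}.$$

Since $\psi_{i,j}=(\rho^Y_{i,j}-\rho^X_{i,j})_+\int_0^1q_{i,j}^{-1/2}$, the coefficient of $w_{\{i,j\}}(s)$ in (3.3) is at most $h(s)\psi_{i,j}$. The first inequality in (3.2) follows from (3.1) and $\int_0^1h=1+\pi/4$. The second holds because a planar graph is a union of three forests [13] and $3(4+\pi)<8\pi$. ■

## 4. ANTICONCENTRATION UNDER A PAIRWISE CORRELATION GAP

The polytopes used for the lower bounds in Theorem 1 have many normals in a space of fixed dimension, so some of their normals nearly coincide. Excluding this one feature restores logarithmic growth at every order. We state and discuss two results, and then prove them.

**Theorem 4.** *Suppose that $\rho_{i,j}\le1-c$ for all $i\ne j$, where $0<c\le1$. Then, for $1\le m\le d$,*

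$$\sup_x\sum_{|I|=m}\det(\Sigma^I)^{1/2}G_I(x)\le C_m\,c^{-m^3}(\log d)^{m/2}.\tag{4.1}$$

The power of $\log d$ is optimal. For independent standard normal variables with common threshold $t$, where $\Phi(-t)=1/d$, the sum is asymptotic to $(2\log d)^{m/2}/(e\,m!)$. The exponent $m^3$ has not been optimized. Some power of $1/c$ is needed already at $m=2$, since a small regular $d$-gon has $c\asymp d^{-2}$ and $S_2\asymp d$.

Let $\rho^I$ be the correlation matrix of $X_I$. Taking $x_I=\mu_I$ and sending the other thresholds to infinity gives

$$\sup_x\Big(\prod_{i\in I}\sigma_i\Big)G_I(x)=(2\pi)^{-|I|/2}\det(\rho^I)^{-1/2}.\tag{4.2}$$

Together with (4.1), this determines the sum over distinct indices up to a logarithmic factor, for every covariance matrix with a fixed gap.

**Corollary 1.** *Under the assumptions of Theorem 4,*

$$(2\pi)^{-m/2}\le\Big(\min_{|I|=m}\det\rho^I\Big)^{1/2}\sup_x\sum_{|I|=m}\Big(\prod_{i\in I}\sigma_i\Big)G_I(x)\le C_m\,c^{-m^3}(\log d)^{m/2}.$$

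Repeated indices can also be included. Let $\lambda_j$ be the least eigenvalue among all $\rho^I$ with $|I|=j$, so that $1=\lambda_1\ge\lambda_2\ge\cdots$.

**Theorem 5.** *Under the assumptions of Theorem 4, for $2\le m\le d$,*

$$\frac1{C_m\sqrt{\lambda_m}}\le\sup_x\sum_{(i_1,\dots,i_m)\in[d]^m}\sigma_{i_1}\cdots\sigma_{i_m}\left|\frac{\partial^mG(x)}{\partial x_{i_1}\cdots\partial x_{i_m}}\right|\le\frac{C_m\,c^{-m^3}(\log d)^{m/2}}{\sqrt{\lambda_2\cdots\lambda_m}}.\tag{4.3}$$

Theorems 6 and 7 of [18] have the denominator $\lambda_m\sqrt{\lambda_2\cdots\lambda_{m-1}}$. They cover distinct indices at all orders and repeated indices at order three, and the extension to repeated indices at higher orders is left open there. For fixed $c$, (4.3) supplies that extension and gains a factor $\sqrt{\lambda_m}$. When $\lambda_{m-1}$ is also bounded below, the two sides of (4.3) have the same dependence on $\lambda_m$. When $c$ is small, the bounds in [18] may be better in the cases they cover.

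*Proof of Theorem 4.* Put $\theta=\sqrt c$, so that $\|u_i-u_j\|\ge\sqrt2\,\theta$ for $i\ne j$. For $I\subseteq T\subseteq[d]$, let $F_I^T$ and $w_I^T$ refer to the polyhedron defined by the constraints in $T$ alone. The weight $w_I^T$ can only increase when $T$ shrinks. Lemmas 2 and 4 hold for these polyhedra with the same proofs and the same $R$.

Call a nonempty set $J$ *spread* if its vectors $u_i$ can be ordered so that each is at distance at least $\theta/4$ from the span of its predecessors. The simplex generated by these vectors and the origin lies in $\mathcal N_{J|\emptyset}$ and in the unit ball, and has volume at least $(\theta/4)^{|J|}/|J|!$. Thus $\omega_{J|\emptyset}\gtrsim\theta^m$ when $|J|\le m$. By Lemma 2, for every $T$,

$$\sum_{J\subseteq T\text{ spread},\ |J|\le m}R^{-|J|}w_J^T\lesssim\theta^{-m}.\tag{4.4}$$

Let $\operatorname{rk}(I)$ be the largest size of a spread subset of $I$, and define

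$$M_r=\max_{T\subseteq[d]}\ \sum_{I\subseteq T,\ |I|\le m,\ \operatorname{rk}(I)\ge r}R^{-|I|}w_I^T,\qquad1\le r\le m.$$

Then $S_m\le R^mM_1$, and $M_m\lesssim\theta^{-m}$ by (4.4). With $N=(5/\theta)^m$, we shall prove

$$M_r\lesssim N^{2m}(\theta^{-m}+M_{r+1}),\qquad1\le r<m.\tag{4.5}$$

Iteration then gives $M_1\lesssim N^{2m(m-1)}\theta^{-m}\lesssim\theta^{-2m^3}$, which implies (4.1).

Fix $T$ and $r$. For a spread set $J\subseteq T$ of size $r$, put

$$E_J=\{i\in T:\operatorname{dist}(u_i,U_J)<\theta/4\},\qquad T_J=(T\setminus E_J)\cup J.$$

The projections $\Pi_{U_J}u_i$, $i\in E_J$, lie in the unit ball of $U_J$ and are more than $\theta/2$ apart. Comparing volumes gives $|E_J|\le(1+4/\theta)^r\le N$.

To each $I\subseteq T$ with $|I|\le m$ and $\operatorname{rk}(I)=r$, assign a spread subset $J$ of size $r$. Maximality gives $I\subseteq E_J$, so each $J$ is assigned to at most $N^m$ sets $I$. Let $W=U_I\cap U_J^\perp$. If $\|p_I\|\le R$, then (2.3) and the inclusion $F_I^T\subseteq F_J^{T_J}$ give

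$$R^{r-|I|}w_I^T\lesssim\gamma_J(F_I^T+R^{-1}B_W)\le\gamma_J(F_J^{T_J}+R^{-1}B_W).$$

By Lemma 4,

$$R^{-|I|}w_I^T\lesssim\sum_{J\subseteq I'\subseteq T_J,\ |I'|\le m}R^{-|I'|}w_{I'}^{T_J}+d^{-m-1}.\tag{4.6}$$

This also holds when $\|p_I\|>R$, since then $w_I^T\le d^{-m-1}$. Each $I'$ in (4.6) either equals $J$ and is spread, or contains an index outside $E_J$ and has $\operatorname{rk}(I')\ge r+1$.

The polyhedron on the right of (4.6) depends on $J$. To remove this dependence, form $T^*$ by keeping each element of $T$ independently with probability $1/N$. For $I'\subseteq T_J$ with $|I'|\le m$,
$$\mathbb P\{I'\subseteq T^*\subseteq T_J\}\ge N^{-m}(1-1/N)^N\ge N^{-m}/4.$$
On this event $w_{I'}^{T_J}\le w_{I'}^{T^*}$. With the convention that $w_{I'}^{T^*}=0$ unless $I'\subseteq T^*$, we conclude that
$$w_{I'}^{T_J}\le4N^m\,\mathbb E\,w_{I'}^{T^*}.$$

Now sum (4.6) over $I$. A given $I'$ contains at most $2^m$ sets $J$. Applying (4.4) and the definition of $M_{r+1}$ to each realization of $T^*$, we obtain

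$$\sum_{I\subseteq T,\ |I|\le m,\ \operatorname{rk}(I)=r}R^{-|I|}w_I^T\lesssim N^{2m}(\theta^{-m}+M_{r+1})+1.$$

The sets with $\operatorname{rk}(I)>r$ contribute at most $M_{r+1}$. This proves (4.5). ■

*Proof of Theorem 5.* For the lower bound, apply (4.2) to a set $I$ attaining $\lambda_m$, and use $\det\rho^I\le m^{m-1}\lambda_m$.

For the upper bound, write $\partial_i=\partial/\partial\nu_i=\sigma_i\,\partial/\partial x_i$. The point $p_I$ is linear in $\nu_I$, and $\|p_I\|^2=\nu_I^\top(\rho^I)^{-1}\nu_I$. So $\partial_ip_I$ is a constant vector in $U_I$. It vanishes unless $i\in I$, in which case its norm is at most $\lambda_{|I|}^{-1/2}$.

For $j\notin I$, let $e_{j|I}$ be the unit vector along $\Pi_{U_I^\perp}u_j$. Then $p_{I\cup\{j\}}=p_I+h_je_{j|I}$ with $h_j=\langle e_{j|I},p_{I\cup\{j\}}\rangle$, and the probability in (2.1) is
$$\mathbb P\{\langle e_{j|I},Z\rangle\le h_j\ \forall j\notin I\}.$$
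Its derivative in $h_j$, multiplied by the prefactor in (2.1), is $w_{I\cup\{j\}}$. Therefore

$$\partial_iw_I=-\langle\partial_ip_I,p_I\rangle\,w_I+\sum_{j\notin I}\langle e_{j|I},\partial_ip_{I\cup\{j\}}\rangle\,w_{I\cup\{j\}}.\tag{4.7}$$

This is a geometric form of identity (4.19) in [18].

We claim that, for $0\le q\le m$, the derivative $\partial_{i_1}\cdots\partial_{i_q}G$ is a sum of terms

$$\beta\,w_I\prod_{t=1}^n\langle v_t,p_I\rangle,\qquad\{i_1,\dots,i_q\}\subseteq I,\quad|I|+n\le q,$$

with $O(1)$ terms for each $I$. Here $v_t\in B_{U_I}$, $|\beta|\le(\lambda_1\cdots\lambda_q)^{-1/2}$, and neither $\beta$ nor the $v_t$ depend on $\nu$.

The claim is clear for $q=0$. By (4.7), a further derivative $\partial_i$ removes one linear factor, adds one linear factor, or enlarges $I$ by one index $j$. In the last case the form is preserved because $\langle v_t,p_I\rangle=\langle v_t,p_{I\cup\{j\}}\rangle$. In each case $\beta$ is multiplied by a constant of modulus at most $\lambda_{q+1}^{-1/2}$, and the term vanishes unless the resulting set contains $i$. A resulting set arises from at most $q+2$ previous sets, so the number of terms per set stays bounded. The claim follows by induction.

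A set of size at most $m$ contains the entries of at most $m^m$ tuples. Hence the sum in (4.3) is at most

$$\frac{C_m}{\sqrt{\lambda_2\cdots\lambda_m}}\sum_{l=1}^m\sum_{|I|=l}(1+\|p_I\|)^{m-l}w_I.$$

In the inner sum, the sets with $\|p_I\|\le R$ contribute at most $(1+R)^{m-l}S_l$. The others contribute at most $(1+R)^{m-l}$ by (2.1), because $(1+t)^{m-l}e^{-t^2/2}$ decreases for $t\ge R$. Theorem 4 gives $S_l\lesssim c^{-m^3}R^l$ for every $l\le m$, and (4.3) follows. ■
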